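# The depth limit of stable initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable initialization keeps the activations and gradients of a deep network of order one. Kuang, Chickering and Lin recently showed that, for sine networks, large random biases achieve this exactly at all widths and depths. We ask whether a network stabilized in this sense can also keep its inputs apart, and we find a limit that holds for every activation and every choice of weights. Suppose that the layers are independent and nonexpansive in mean square, that their outputs have mean square at most $q$ per neuron, and that the biases have a Gaussian component of variance $s^2$. At width $N$ and depth $L$, the closest two of any $M$ inputs then end at mean squared distance $O\big(q/L+q^2N/(s^2L\log M)\big)$ per neuron. Hence only $\exp(O(qN/s^2L))$ inputs can stay separated, and this order is attained. For every input distribution, the output read at the resolution of the biases carries $O(qs^{-2}L^{-1/5})$ nats per neuron, even to an observer who knows all the parameters. For sine networks with uniform phases we remove the stability hypothesis and bound the output variation by a harmonic sum of gradient norms.

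## 1 Introduction

An initialization can fail in two ways. Its gradients may explode, or it may send different inputs to nearly the same representation, which is called **collapse**. For Gaussian and Haar-orthogonal weights, the competition between these failures is well understood. Such calculations leave open whether a better design avoids both.

Kuang, Chickering and Lin (2026), henceforth KCL26, make this question concrete. They give a sine network Gaussian weights of variance $2/N$ and biases uniform on a period. Every Jacobian $J$ between hidden layers then satisfies $\mathbb E J^\top J=I$, at every input, width and depth. The guarantee is exact, and it comes from *large* biases, where earlier designs use small ones. We determine how deep any network with a guarantee of this kind can be.

We study networks on $\mathbb R^N$ of the form
$$
y_\ell=F_\ell(y_{\ell-1}+b_\ell),\qquad \ell=1,\dots,L, \tag{1}
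$$
where the $F_\ell$ are jointly measurable random maps. In a **multilayer perceptron**, $F_\ell(z)=W_{\ell+1}\sigma(z)$, and $y_\ell$ is a preactivation before its bias is added.

**Definition 1.** The initialization is *stable with range $Q=qN$ and bias scale $s>0$* if $F_1,b_1,\dots,F_L,b_L$ are independent, $b_\ell\sim\mathcal N(0,s^2I)$, and for all $\ell,u,v$,
$$
\mathbb E|F_\ell(u)-F_\ell(v)|^2\le|u-v|^2, \tag{S}
$$
$$
\mathbb E|F_\ell(u)|^2\le Q. \tag{B}
$$

Condition (S) is the integrated form of $\mathbb E J^\top J\preceq I$. Nothing else is assumed. The weights may be deterministic, sparse, or designed for the data. Means and further random components of the biases can be absorbed into $F_\ell$.

**Examples.** Definition 1 holds with $q=1$ whenever $\sigma$ is 1-Lipschitz, $|\sigma|\le1$ and $\mathbb EW^\top W\preceq I$. It also holds for KCL26. There $F_\ell(z)=W_{\ell+1}\sin(z+\phi_\ell)$ with $\phi_\ell$ uniform, so that
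$$
\mathbb E|F_\ell(u)-F_\ell(v)|^2=\sum_i2\big(1-\cos(u_i-v_i)\big),\qquad \mathbb E|F_\ell(u)|^2=N.
$$
Adding a Gaussian does not change the law of a uniform phase. Thus KCL26 is stable with *every* bias scale $s$.

### 1.1 Summary of results and method

For inputs $y_0(1),\dots,y_0(M)$, with $M\ge2$, let
$$
\delta_\ell=\min_{a\ne c}|y_\ell(a)-y_\ell(c)|^2 .
$$
The main result (Theorem 1) is that every stable initialization satisfies
$$
\frac{\mathbb E\,\delta_L}{qN}\le\frac CL\Big(1+\frac{qN}{s^2\log M}\Big).
$$
Throughout, $C$ denotes an absolute constant and logarithms are natural.

The difficulty is that all inputs receive the same biases. A bias translates the inputs rigidly, so it destroys no information by itself. The proof has three steps.

1. Replacing a cloud of points by its barycenter lowers the mean squared norm by exactly the variance of the cloud.
2. Small shifts of the biases, spread over many layers, can steer all the points to a single one. By Girsanov's theorem, this point has the law of an ordinary output, so its mean squared norm is *not* lowered.
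3. If the cloud loses little variance, the steered point ends close to the barycenter.

Together these force the cloud to lose variance. The price of steering is a reweighting of the inputs, whose entropy must stay below $\log M$.

### 1.2 Contributions

Theorem 1 and a matching construction determine the number of inputs that a stable initialization can separate, up to a constant in the exponent. In particular, once $L\gg qN/s^2$ and $L\gg1$, every pair of inputs merges. Separating $e^{cN}$ inputs requires $s^2=O(q/L)$, so small biases are necessary.

Theorem 2 concerns typical inputs. It shows that the information per neuron vanishes at a polynomial rate in depth, uniformly in the width.

Theorem 3 treats sine networks with uniform phases and arbitrary weights, stable or not. No choice of weights gives such a network both bounded mean-square gradients and a nonvanishing output variation.

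### 1.3 Related work

**Signal propagation.** The infinite-width theory is due to Poole et al. (2016) and Schoenholz et al. (2017). Hayou et al. (2019) obtain collapse at rate $1/L$ for smooth activations at the edge of chaos. Combette et al. (2026) single out the zero-bias critical point as the one that propagates correlations to infinite depth. The ratio $L/N$ governs finite-width effects (Hanin and Nica, 2020; Li et al., 2022; Roberts et al., 2022). These works analyze particular weight ensembles, as do Juston et al. (2025) for 1-Lipschitz networks. Philipp et al. (2017) argue that the tension between exploding gradients and collapse is inherent. We know of no earlier depth limit that is uniform over weights and activations.

**Noisy iterations.** Polyanskiy and Wu (2016) and Feldman et al. (2018) bound the information that survives a chain of noisy maps when the noise is hidden from the observer. The device of spreading a shift over many steps appears in the latter. Biases are known parameters, so those bounds do not apply here. Our setting is that of synchronization by common noise (Flandoli et al., 2017). The closest idea is due to Bramson et al. (2013), who turn a pursuit strategy into a change of measure to show that two coupled reflected Brownian motions cannot stay apart in a bounded CAT(0) domain with regular boundary. We steer a whole distribution, through arbitrary nonexpansive maps, with explicit rates.

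**Tools.** The reweighting in Section 2 is a stochastic localization in the sense of Eldan (2013). Trading entropy for variance is a theme of Eldan (2020). Lemma 3 is a discrete form of the Bakry–Émery (1985) gradient estimate. The series law of Section 4 is analogous to the conductance bound for percolation on trees (Lyons, 1992).

## 2 Theory of collapse for a finite set of inputs

For random vectors write $\|Y\|^2=\mathbb E|Y|^2$. For a probability vector $\pi$ on $\{1,\dots,M\}$ and points $y(a)$, write
$$
\operatorname{Var}_\pi(y)=\tfrac12\sum_{a,c}\pi(a)\pi(c)|y(a)-y(c)|^2=\min_m\sum_a\pi(a)|y(a)-m|^2,
$$
$$
\operatorname{KL}(\pi)=\sum_a\pi(a)\log\big(M\pi(a)\big).
$$
The first formula for the variance shows that a layer independent of $(\pi,y)$ cannot increase its expectation. The second shows that it is concave in $\pi$.

We first treat a window of $n$ consecutive layers, relabeled $1,\dots,n$.

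**Lemma 1 (One window).** *Let $y_0(a)$ be square-integrable random points and $\pi_0$ a random probability vector, jointly independent of the window. Put $V=\mathbb E\operatorname{Var}_{\pi_0}(y_0)$. There is a random probability vector $\pi'$, depending only on these data, the window and auxiliary randomness, such that $V'=\mathbb E\operatorname{Var}_{\pi'}(y_n)$ satisfies*
$$
V'^2\le12Q\,(V-V'),\qquad \mathbb E\operatorname{KL}(\pi')\le\mathbb E\operatorname{KL}(\pi_0)+\frac V{2s^2n}.
$$

*Proof.* Write $b_j=s(B_j-B_{j-1})$ for a standard Brownian motion $B$, and reveal $F_j$ at time $j$. For $j\le t<j+1$, set $y_t(a)=y_j(a)+s(B_t-B_j)$.

We define weights $\pi_t(a)$ and steered points $u_t(a)$, starting from $\pi_0$ and $u_0=y_0$. For $j\le t<j+1$, let
$$
\begin{aligned}
h_t(a)&=\frac1{n-j}\Big(u_j(a)-\sum_c\pi_t(c)u_j(c)\Big),\\
d\pi_t(a)&=s^{-1}\pi_t(a)\,h_t(a)\cdot dB_t,\\
u_t(a)&=u_j(a)+s(B_t-B_j)-\int_j^th_r(a)\,dr .
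\end{aligned}
$$
At time $j+1$ the weights are continuous, and $u_{j+1}(a)=F_{j+1}(u_{(j+1)-}(a))$.

Given the past at time $j$, the equation for $\pi$ has smooth coefficients. It preserves the simplex because $\sum_a\pi_t(a)h_t(a)=0$. Under the same conditioning, $h_t(a)$ and all differences between the points are bounded on the interval. The stochastic integrals below therefore have conditional mean zero. The drift terms are integrable by (B) and the hypothesis on $y_0$.

On this interval,
$$
u_t(a)-u_t(c)=\frac{n-t}{n-j}\big(u_j(a)-u_j(c)\big),
$$
and hence
$$
u_t(a)-\sum_c\pi_t(c)u_t(c)=(n-t)\,h_t(a). \tag{2}
$$
In particular, all the $u_n(a)$ equal a single point $u_n$. Define
$$
V^{\rm old}=\mathbb E\operatorname{Var}_{\pi_0}(y_n),\qquad V^{\rm new}=\mathbb E\operatorname{Var}_{\pi_n}(y_n),\qquad m=\sum_a\pi_0(a)y_n(a).
$$
Let $\pi'$ be whichever of $\pi_0,\pi_n$ gives the smaller expected variance, so that $V'=\min(V^{\rm old},V^{\rm new})$.

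*Step 1: the cost of steering.* Put
$$
\alpha(t)=n^2\,\mathbb E\sum_a\pi_t(a)|h_t(a)|^2=\frac{n^2}{(n-t)^2}\,\mathbb E\operatorname{Var}_{\pi_t}(u_t).
$$
On $[j,j+1)$ this is a constant multiple of $\mathbb E\operatorname{Var}_{\pi_t}(u_j)$. That quantity is nonincreasing, since $\pi_t$ is a martingale and the variance is concave. At integer times $\alpha$ cannot increase, by (S). Thus $\alpha\le\alpha(0)=V$. By Itô's formula,
$$
\mathbb E\operatorname{KL}(\pi_n)-\mathbb E\operatorname{KL}(\pi_0)=\frac1{2s^2n^2}\int_0^n\alpha\le\frac V{2s^2n}.
$$
This proves the entropy bound.

*Step 2: distances between equal labels.* Put $D(t)=\mathbb E\sum_a\pi_t(a)|y_t(a)-u_t(a)|^2$, so that $D(0)=0$. Between integer times, $y_t(a)-u_t(a)$ has derivative $h_t(a)$. Cauchy–Schwarz then gives $\dot D\le2\sqrt{D\alpha}/n$. At integer times $D$ cannot increase, by (S). Since $u_n$ does not depend on the label,
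$$
V^{\rm new}\le D(n)\le\Big(\frac1n\int_0^n\sqrt\alpha\Big)^2\le\frac1n\int_0^n\alpha. \tag{3}
$$

*Step 3: distances between independent labels.* Put
$$
P(t)=\mathbb E\sum_{a,c}\pi_t(a)\pi_0(c)|u_t(a)-y_t(c)|^2,
$$
so that $P(0)=2V$. Between integer times, (2) and $\sum_a\pi_t(a)h_t(a)=0$ give $\dot P=-2(n-t)\alpha/n^2$. At integer times $P$ cannot increase. The weight $2(n-t)/n^2$ integrates to one and is at most $2/n$. Therefore, by $\alpha\le V$ and (3),
$$
P(n)\le V+\int_0^n\frac{2(n-t)}{n^2}\big(V-\alpha(t)\big)\,dt\le V+2(V-V^{\rm new}).
$$
On the other hand, $P(n)=V^{\rm old}+\|u_n-m\|^2$. Hence
$$
\|u_n-m\|^2\le3(V-V'). \tag{4}
$$

*Step 4: the steered point is an ordinary output.* We have $\pi_n(a)=\pi_0(a)\mathcal E(a)$, where $\mathcal E(a)$ is the stochastic exponential of $s^{-1}\int h_t(a)\cdot dB_t$ at time $n$. Put $\tilde B_t=B_t-s^{-1}\int_0^th_r(a)\,dr$.

Apply Girsanov's theorem on each unit interval, conditionally on its past. The density does not change when a map $F_j$ is revealed. So under the measure with density $\mathcal E(a)$, the initial data, $\tilde B$ and the maps have the joint law that the initial data, $B$ and the maps had originally. Moreover,
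$$
u_{j+1}(a)=F_{j+1}\big(u_j(a)+s(\tilde B_{j+1}-\tilde B_j)\big),
$$
which is recursion (1). It follows that $\mathbb E\,\pi_n(a)|u_n|^2=\mathbb E\,\pi_0(a)|y_n(a)|^2$. Summing over $a$ and using (B),
$$
\|u_n\|^2=\|m\|^2+V^{\rm old}\le Q.
$$
Thus $V'\le\|u_n\|^2-\|m\|^2\le2\sqrt Q\,\|u_n-m\|$, and (4) completes the proof. ∎

**Lemma 2 (Many windows).** *For any inputs and any integer $0\le K\le L/4$, there is a random probability vector $\pi$ with*
$$
\mathbb E\operatorname{Var}_\pi(y_L)\le\frac{13Q}{K+13},\qquad \mathbb E\operatorname{KL}(\pi)\le\frac{52QK}{s^2L}.
$$

*Proof.* Start with uniform weights. After one layer the expected variance is $V_0\le Q$, which settles $K=0$.

For $K\ge1$, apply Lemma 1 to consecutive windows of lengths $n_k=\lceil L/(4\sqrt{Kk})\rceil$, for $k=1,\dots,K$. They fit, since $1+\sum_kn_k\le1+K+L/2\le L$. Let $V_k\le Q$ be the expected variance after window $k$. While it is positive, the inequality $V_{k-1}\ge V_k+V_k^2/(12Q)$ gives
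$$
\frac1{V_k}-\frac1{V_{k-1}}\ge\frac1{12Q+V_k}\ge\frac1{13Q}.
$$
So $V_k\le13Q/(k+13)$. The remaining layers do not increase the expected variance. The total entropy cost is at most
$$
\sum_{k=1}^K\frac{13Q}{2s^2k}\cdot\frac{4\sqrt{Kk}}L\le\frac{52QK}{s^2L}.\qquad∎
$$

Weights with small relative entropy cannot concentrate on one input. Their variance can then be small only if two outputs are close.

**Theorem 1.** *For every stable initialization, every $L\ge1$ and every $M\ge2$ inputs,*
$$
\mathbb E\min_{a\ne c}|y_L(a)-y_L(c)|^2\le\frac{CQ}L\Big(1+\frac Q{s^2\log M}\Big).
$$

*Proof that the bound holds with probability $1/2$.* Set
$$
\lambda=\min\Big\{\frac14,\ \frac{s^2\log M}{520Q}\Big\},\qquad R=\frac{1040Q}\lambda,
$$
and apply Lemma 2 with $K=\lfloor\lambda L\rfloor$. By two applications of Markov's inequality, with probability at least $1/2$ we have both
$$
\operatorname{KL}(\pi)\le0.4\log M\qquad\text{and}\qquad\operatorname{Var}_\pi(y_L)\le\frac{52Q}{\lambda L}.
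$$
If some $\pi(a)$ were at least $0.9$, the Shannon entropy of $\pi$ would be at most $0.47\log2+0.1\log M$. This would give $\operatorname{KL}(\pi)\ge0.43\log M$. So on our event $\sum_a\pi(a)^2\le0.9$, and therefore $\operatorname{Var}_\pi(y_L)\ge\delta_L/20$. We conclude that, for every depth and all inputs,
$$
\mathbb P(\delta_L\le R/L)\ge\tfrac12. \tag{5}
$$

*Proof that the bound holds in expectation.* By (S), $\delta_\ell$ is a minimum of nonnegative supermartingales, and so is one itself.

Take consecutive blocks of lengths $L_j=\lfloor L/(4j^2)\rfloor\ge L/(8j^2)$, for $1\le j\le j_*=\lfloor\sqrt L/2\rfloor$. They occupy fewer than $L$ layers. Call block $j$ successful if $\delta\le R/L_j$ at its end. By (5), each block succeeds with conditional probability at least $1/2$.

If block $j$ is the first to succeed, the conditional mean of $\delta_L$ is at most $R/L_j$. If none succeeds, it is at most $4Q$, by (B) for the last layer. Since $2^{-j_*}\le9/L$,
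$$
\mathbb E\,\delta_L\le\sum_{j\ge1}2^{1-j}\,\frac{8j^2R}L+4Q\,2^{-j_*}\le\frac{96R+36Q}L.\qquad∎
$$

Say that a network *$\varepsilon$-separates* a set of inputs if $\mathbb E\,\delta_L\ge\varepsilon qN$. For $L\ge2C/\varepsilon$, Theorem 1 bounds the size of such a set:
$$
\log M\le\frac{2C}\varepsilon\cdot\frac{qN}{s^2L}. \tag{6}
$$
A multilayer perceptron attains this order.

**Proposition 1 (Sharpness).** *Suppose that $k=\lfloor qN/(64s^2L)\rfloor$ lies in $[1,N]$. Some stable perceptron with range $qN$ and bias scale $s$ then $\frac1{16}$-separates at least $e^{k/8}$ inputs.*

*Proof.* Let the activation clip to $[-A,A]$, where $A^2=Q/k$. Let every weight matrix project onto the first $k$ coordinates. Then (S) and (B) hold.

By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of the cube. Greedy selection therefore gives at least $e^{k/8}$ inputs in $\{\pm A/2\}^k$ that differ pairwise in at least $k/4$ coordinates.

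Call a coordinate good if all partial sums of its biases lie in $[-A/2,A/2]$. A good coordinate is never clipped. By Kolmogorov's inequality, a coordinate is bad with probability at most $4s^2L/A^2\le1/16$. With probability at least $1/2$, at most $k/8$ coordinates are bad. On this event $\delta_L\ge kA^2/8=Q/8$. ∎

Thus depth times the logarithm of the number of separated inputs is at most of order $qN/s^2$. The construction stays linear on a small subspace, and (6) says that no nonlinear design improves on its order.

## 3 Information carried by typical inputs

Theorem 1 finds one close pair. We now bound what the network retains about a typical input.

Let $X=y_0$ be any random input independent of the parameters $\theta=(F_\ell,b_\ell)_\ell$. A *description made by layer $j$* is a random variable $U$ such that $X$, $U$ and the first $j$ layers are jointly independent of the later layers. Its *cost* is $I(X;U\mid\theta)$. Its *residual* at layer $\ell\ge j$ is
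$$
V_\ell=\big\|y_\ell-\mathbb E[y_\ell\mid U,\theta]\big\|^2 .
$$
The residual is half the mean squared distance between two conditionally independent copies of $y_\ell$. By (S), it is nonincreasing in $\ell$.

We write $\langle Y,Y'\rangle=\mathbb E\,Y\cdot Y'$, and $\xi$ for a fresh standard Gaussian vector. We use the following identity of Guo et al. (2005). Let $u$ be square-integrable, and let $\operatorname{mmse}(t)$ be the minimum mean squared error in estimating $u$ from $\sqrt t\,u+s\xi$. Then
$$
i(t):=I(u;\sqrt t\,u+s\xi)=\frac1{2s^2}\int_0^t\operatorname{mmse}(r)\,dr\le\frac{t\,\|u-\mathbb Eu\|^2}{2s^2}. \tag{7}
$$
Two observations $Z_1,Z_2$ of the form $u+s\xi$, with independent noises, are equivalent to one observation with $t=2$. Since $\operatorname{mmse}$ is nonincreasing,
$$
I(Z_1;Z_2)=2i(1)-i(2)\le\frac{\operatorname{mmse}(0)-\operatorname{mmse}(2)}{2s^2}=\frac{\|\mathbb E[u\mid Z_1,Z_2]-\mathbb Eu\|^2}{2s^2}. \tag{8}
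$$

Consider again a window relabeled $1,\dots,n$. Put $\psi_n(y)=|y|^2$ and, for $0\le j<n$,
$$
\varphi_j(z)=\mathbb E\,\psi_{j+1}(F_{j+1}(z)),\qquad \psi_j(y)=\mathbb E\,\varphi_j(y+s\xi).
$$

**Lemma 3 (Total sensitivity to the biases).** *Each $\varphi_j$ is $2\sqrt Q$-Lipschitz, and each $\psi_j$ has bounded Hessian. If $(u_j)$ solves (1) from a starting point independent of the window, then*
$$
\sum_{j<n}\big\|\nabla\varphi_j(u_j+s\xi)-\nabla\psi_j(u_j)\big\|^2\le4Q.
$$

*Proof.* The number $\sqrt{\varphi_j(z)}$ is the $L^2$ norm of the window's output when $F_{j+1}$ receives $z$. It is 1-Lipschitz in $z$ by (S), and at most $\sqrt Q$ by (B). This gives the Lipschitz bound, and Gaussian smoothing gives the Hessian bound.

By Taylor's formula and (S),
$$
|\varphi_j(z')-\varphi_j(z)|\le\|\nabla\psi_{j+1}(F_{j+1}(z))\|\,|z'-z|+O(|z'-z|^2).
$$
So $|\nabla\varphi_j(z)|\le\|\nabla\psi_{j+1}(F_{j+1}(z))\|$ for almost every $z$. Also $\nabla\psi_j(y)=\mathbb E\nabla\varphi_j(y+s\xi)$. The $j$th summand is therefore at most $\|\nabla\psi_{j+1}(u_{j+1})\|^2-\|\nabla\psi_j(u_j)\|^2$. The sum telescopes to at most $4\|u_n\|^2\le4Q$. ∎

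**Lemma 4 (Refining a description).** *Suppose that a description made before the window has residual $V=vQ$ at its start, with $0<v\le1$. Let $0<\rho\le1$ and $n=\lceil400/(\rho^2v)\rceil$. The description can be extended within the window so that its final residual $V'$ satisfies*
$$
V-V'\ge\eta:=\frac{\rho^3vV}{400},
$$
*at an additional cost of at most $\dfrac{50\rho}{s^2\sqrt v}\,(V-V')$.*

*Proof.* Let $\mathcal G=\sigma(U,\theta)$ and $Y_j=y_j-\mathbb E[y_j\mid\mathcal G]$, so that $V_j=\|Y_j\|^2$. If $V_n\le V-\eta$, no extension is needed. Assume instead that $V_j>V-\eta$ for all $j\le n$.

*Step 1: rays stay nearly straight.* For $0\le r\le1$, let $u_j(r)$ solve (1) from $\mathbb E[y_0\mid\mathcal G]+rY_0$. Then $u_j(1)=y_j$, and $u_j(0)$ is $\mathcal G$-measurable.

By (S), the curve $r\mapsto u_j(r)$ is $\sqrt V$-Lipschitz in $L^2$, so it has an $L^2$ derivative $\dot u_j$ almost everywhere. Since $\int_0^1\langle\dot u_j,Y_j\rangle\,dr=V_j$,
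$$
\int_0^1\|\dot u_j-Y_j\|^2\,dr\le V-V_j\le\eta .
$$
Write $u_j(r)=u_j(0)+rY_j+w_j(r)$. For $r\le\rho$ we obtain
$$
\|w_j(r)\|\le\int_0^\rho\|\dot u_j-Y_j\|\le\sqrt{\rho\eta}=\frac{\rho^2V}{20\sqrt Q}. \tag{9}
$$

*Step 2: the gradient of $\psi_j$ is correlated with the residual.* Let $g(r)=\|u_n(r)\|^2$. This equals $\mathbb E\,\psi_j(u_j(r))$ for every $j$. We have $\langle u_n(0),Y_n\rangle=0$, $\|u_n(0)\|^2\le Q$ and $V_n\ge\frac{399}{400}V$. With (9), these give
$$
g(\rho)-g(0)=\|\rho Y_n+w_n(\rho)\|^2+2\langle u_n(0),w_n(\rho)\rangle\ge0.9\rho^2V-0.1\rho^2V.
$$
For $j<n$ we have $g'=\langle\nabla\psi_j(u_j),\dot u_j\rangle$ and $|\nabla\psi_j|\le2\sqrt Q$. By (9), replacing $\dot u_j$ with $Y_j$ changes $\int_0^\rho g'$ by at most $0.1\rho^2V$. Hence
$$
\frac1\rho\int_0^\rho\langle\nabla\psi_j(u_j(r)),Y_j\rangle\,dr\ge0.7\rho V.
$$
Let $\epsilon_j(r)^2$ be the $j$th summand in Lemma 3 for the trajectory $u(r)$. The average of $3\sqrt V\epsilon_j(r)$ over $j<n$ and $r\le\rho$ is at most $6\sqrt{QV/n}\le0.3\rho V$. So there are fixed $j<n$ and $r\le\rho$ such that, writing $u=u_j(r)$ and $\epsilon=\epsilon_j(r)$,
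$$
\langle\nabla\psi_j(u),Y_j\rangle-3\epsilon\sqrt V\ge0.4\rho V. \tag{10}
$$

*Step 3: one of two messages is efficient.* Appending a message $Z$ at layer $j$ lowers the residual by $\|\mathbb E[Y_j\mid Z,\mathcal G]\|^2$, which we call its gain. Later layers cannot raise the residual. It suffices to find a message with gain at least $\eta$ and cost at most $50\rho/(s^2\sqrt v)$ times its gain.

Let $Z_1,Z_2$ be two observations $u+s\xi$ with independent noises, and let $A$ be their joint gain. Put $A_0=\rho V\sqrt v$, and note that $\eta\le\rho A_0$.

Suppose that $A\ge A_0$, and append $(Z_1,Z_2)$. We have $\|u-u_j(0)\|^2\le\rho^2V$. By (7), the cost is at most $\rho^2V/s^2=\rho A_0/(s^2\sqrt v)$, as required.

Suppose now that $A<A_0$. Draw $Z=u+s\xi$. Then draw $u'$ from the conditional law of $u$ given $(Z,\mathcal G)$, and append only $Z'=u'+s\xi'$. These conditional laws involve no layer after $j$, so the extended description is made by layer $j$.

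Each of the pairs $(u,Z)$, $(u',Z)$ and $(u',Z')$ has the law of $(u,u+s\xi)$. The triangle inequality gives $\|\nabla\psi_j(u)-\nabla\varphi_j(Z')\|\le3\epsilon$. By (10),
$$
\langle\nabla\varphi_j(Z'),Y_j\rangle\ge0.4\rho V.
$$
Since $|\nabla\varphi_j|\le2\sqrt Q$, the gain of $Z'$ is at least $\rho^2vV/25\ge\eta$.

Given $\mathcal G$, the variables $X\to Z\to Z'$ form a Markov chain, and $(Z,Z')$ has the law of $(Z_1,Z_2)$. By (8) and (9), the cost is at most
$$
I(Z_1;Z_2\mid\mathcal G)\le\frac{(\rho\sqrt A+\sqrt{\rho\eta})^2}{2s^2}\le\frac{2\rho^2A_0}{s^2}=\frac{50\rho}{s^2\sqrt v}\cdot\frac{\rho^2vV}{25}.\qquad∎
$$

**Theorem 2.** *For every stable initialization and every input distribution, there is a description $U$ with*
$$
I(X;U\mid\theta)\le\frac{CqN}{s^2L^{1/5}},\qquad \mathbb E\big|y_L-\mathbb E[y_L\mid U,\theta]\big|^2\le\frac{CqN}{L^{2/5}}.
$$
*Consequently,*
$$
\frac1N\,I(X;\,y_L+s\xi\mid\theta)\le\frac{Cq}{s^2L^{1/5}}.
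$$

*Proof.* If $L<10^6$, take $U$ constant. Otherwise let $\kappa=(10^6/L)^{1/5}\le1$.

After the first layer, the constant description has residual at most $Q$. While the normalized residual $v$ exceeds $\kappa^2$, apply Lemma 4 to the next window with $\rho=\kappa v^{-9/20}\le1$. To define this procedure, pad the network with zero maps. We will see that the padding is never reached.

If a window takes $v$ to $v'$, then $v-v'\ge\rho^3v^2/400$. Its cost and length therefore satisfy
$$
\text{cost}\le\frac{50\kappa Q}{s^2}\,v^{-19/20}(v-v'),\qquad n\le\frac{401}{\rho^2v}\le160400\,\kappa^{-5}\,v^{-3/4}(v-v').
$$
Both powers of $v$ are decreasing, so the sums over windows are bounded by the corresponding integrals over $[0,1]$. The total cost is at most $1000\kappa Q/s^2$. The total length is at most $641600\kappa^{-5}\le L-1$. Thus the procedure stops within the network, with residual at most $\kappa^2Q$.

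For the last claim, the chain rule and (7) give $I(X;y_L+s\xi\mid\theta)\le I(X;U\mid\theta)+V_L/(2s^2)$. ∎

The width does not appear in the bound per neuron. Widening the network therefore cannot preserve a fixed fraction of the information in a high-entropy input.

## 4 Uniform phases with arbitrary weights

For sine networks with uniform phases, we can drop both (S) and the independence of the weights. Let $x_0=x$ and
$$
z_\ell=W_\ell x_{\ell-1}+b_\ell,\qquad x_\ell=\sin z_\ell,\qquad f(x)=W_{L+1}x_L+b_{\rm out}.
$$
The widths are arbitrary. The coordinates of $b_1,\dots,b_L$ are independent and uniform on $[0,2\pi]$. The weights have any joint law independent of these phases. Put
$$
G_\ell=\mathbb E\,|\partial f/\partial b_\ell|_F^2,
$$
which we assume finite and positive. The proof below shows that $G_\ell$ does not depend on $x$.

**Theorem 3 (Series law).** *For all inputs $x,x'$,*
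$$
\mathbb E|f(x)-f(x')|^2\le12\Big(\sum_{\ell=1}^L\frac1{G_\ell}\Big)^{-1}.
$$

*Proof.* First fix the weights, with the convention $1/0=\infty$. Given the earlier layers, $z_\ell$ is uniform modulo $2\pi$. This is the observation of KCL26. It makes the variables $\cos z_{\ell,i}$ independent and centered, with variance $1/2$. Hence $g_{\ell,i}=\mathbb E|\partial f/\partial b_{\ell,i}|^2$ satisfies
$$
g_{\ell,j}=\tfrac12\sum_i(W_{\ell+1})_{ij}^2\,g_{\ell+1,i},\qquad g_{L+1,i}:=1.
$$

Let $\Delta_\ell=z_\ell(x)-z_\ell(x')$ and $\Delta_{L+1}=f(x)-f(x')$. Use the identity
$$
\sin z-\sin z'=2\cos\tfrac{z+z'}2\,\sin\tfrac{z-z'}2 .
$$
Given the earlier layers, $\Delta_\ell$ is fixed and the midpoints $(z+z')/2$ are independent uniform phases. So $A_\ell=\sum_ig_{\ell,i}\,\mathbb E\Delta_{\ell,i}^2$ satisfies
$$
A_{\ell+1}=\sum_jg_{\ell,j}\,\mathbb E\,4\sin^2(\Delta_{\ell,j}/2).
$$

For all real $t$ we have $\sin^2t\le t^2/(1+t^2/3)$. For $|t|<\pi$, this follows from Euler's product, which gives $(\sin t/t)^2\le e^{-t^2/3}$. For $|t|\ge\pi$, the right side exceeds one.

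Thus $4\sin^2(\Delta/2)\le\Delta^2/(1+\Delta^2/12)$, which is a concave function of $\Delta^2$. Jensen's inequality, with weights $g_{\ell,j}/G_\ell$, gives
$$
\frac1{A_{\ell+1}}\ge\frac1{A_\ell}+\frac1{12G_\ell}.
$$
Summing over $\ell$ proves the claim for fixed weights. Finally,
$$
\Big(\sum_\ell G_\ell^{-1}\Big)^{-1}=\min_{\sum\lambda_\ell=1}\sum_\ell\lambda_\ell^2G_\ell
$$
is concave in $(G_\ell)$, so we may average over the weights. ∎

The layers act like resistors in series, with conductances $12G_\ell$. An output variation of order one requires $G_\ell\gtrsim L$ for most layers, whatever the weights.

## 5 Conclusion

Exact stability of second moments does not remove the limit on depth. With bounded range and random biases, the largest set that a stable network can separate has size $\exp(\Theta(qN/s^2L))$, in the range covered by (6) and Proposition 1. The upper bound is independent of the activation and the weights.

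Three questions remain open. First, we have not determined the sharp dependence of (6) on $\varepsilon$. Second, we do not expect the exponent $1/5$ in Theorem 2 to be optimal. Third, (S) is required at every point. This covers the initialization of KCL26, but it excludes edge-of-chaos initializations whose gain is one only at typical preactivations. Theorem 3 needs no such hypothesis, and we do not know whether Theorem 1 holds when the gradients are merely bounded across all pairs of layers.

## Appendix A. Comparison to the uniform-phase guarantees

### A.1 Hidden layers

**Prior work** (KCL26, Theorem 1). Infinitesimal perturbations keep their mean squared length through any number of hidden layers.

**This paper.** Finite perturbations do not. Letting $s\to\infty$ in Theorem 1 gives $\mathbb E|y_L(1)-y_L(2)|^2\le CN/L$ for any two inputs. This has the order of the infinite-width limit. There $r_\ell=|y_\ell(1)-y_\ell(2)|^2/(2N)$ obeys $r_{\ell+1}=1-e^{-r_\ell}$, so that $r_L\sim2/L$. The term $CQ/L$ in Theorem 1 is therefore also necessary.

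### A.2 Output layer

**Prior work** (KCL26, Section 3). The covariance of $f(x)$ over the initialization equals a prescribed matrix $\Sigma$, which is estimated from the variation of the target across inputs.

**This paper.** A single network varies much less across inputs when $L$ is large. The KCL26 network has $L+1$ sine layers, each with $G_\ell=\operatorname{tr}\Sigma$. Applying Theorem 3 to two independent inputs gives, at every width and for every input distribution,
$$
\mathbb E_\theta\operatorname{tr}\operatorname{Cov}_Xf(X)\le\frac{6\operatorname{tr}\Sigma}{L+1}.
$$
The rest of the prescribed variance lies in a random constant offset.

## Appendix B. Variants of the hypotheses

**Exact stability averaged over the bias.** Suppose that $F$ is locally Lipschitz and that the Jacobian of $y\mapsto F(y+b)$ satisfies $\mathbb EJ^\top J=I$ at every $y$, with the expectation taken over both $F$ and $b$. Then (S) holds.

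To see this, fix $v$. The nonnegative function $z\mapsto\mathbb E|DF(z)v|^2$ has Gaussian convolution identically equal to $|v|^2$. By uniqueness of Laplace transforms, it equals $|v|^2$ almost everywhere. Integrating along segments gives $\mathbb E|F(u+v)-F(u)|^2\le|v|^2$ for almost every $u$. Fatou's lemma extends this to every $u$.

**Unbounded activations.** Assume only (S), and fix any $Q>0$. Compose each layer with the projection onto the ball of radius $\sqrt Q$. The new network is stable. It agrees with the old one on the event $\mathcal B$ that $|y_\ell(a)|^2\le Q$ for all $\ell\ge1$ and all $a$. Hence Theorem 1 holds for $\mathbb E[\delta_L\mathbf 1_{\mathcal B}]$.

**Expansive layers.** Suppose that (S) holds with $\chi|u-v|^2$ on the right, for some $\chi>1$. Then
$$
\mathbb E\,\delta_L\le CQ\Big(\frac1L+\log\chi\Big)\Big(1+\frac Q{s^2\log M}\Big).
$$
For $\chi>e$ this follows from (B). Otherwise, take the last $n=\min\{L,\lfloor1/\log\chi\rfloor\}$ layers and divide the $j$th state among them by $\chi^{j/2}$. The rescaled maps satisfy (S) and (B), and the rescaled biases have variance at least $s^2/e$. Absorb the excess variance into the maps and apply Theorem 1, conditionally on the earlier layers. Undoing the scaling costs a factor $\chi^n\le e$.
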